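# The Price of Relative Noise in Federated Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient noise is *relative* when its variance is proportional to the squared norm of the gradient. In smooth minimization, a constant level of relative noise costs only a constant factor, even for accelerated methods. Sharma, Panda and Joshi (2023) allow such noise in federated nonconvex minimax optimization. We show that in their setting it changes the exponents. With no additive noise and no data heterogeneity, every randomized algorithm needs $\tilde\Omega(\kappa/\epsilon^2)$ stochastic gradients on nonconvex-strongly-concave problems, and $\tilde\Omega(1/\epsilon^4)$ on nonconvex-concave problems. The best previous lower bounds in this regime are the noiseless rates $\sqrt\kappa/\epsilon^2$ and $1/\epsilon^3$. Our hard instance is built on a binary tree, in which every attempt to reduce the noise by descending in the min-variable creates two smaller copies of the same difficulty. The bounds extend to additive noise and heterogeneous clients, and a federated algorithm matches them up to logarithmic factors.

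## 1 Introduction

Adversarial training, robust learning and fair classification lead to minimax problems that are nonconvex in the model parameters. When the data are spread over $n$ clients, the problem is
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Big\{F(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)\Big\},\tag{1}$$
and client $i$ computes stochastic gradients of $f_i$.

Most analyses bound the variance of these gradients by a constant. Sharma, Panda and Joshi (2023) use the weaker bound $\beta_L^2\|\nabla f_i(x,y)\|^2+\sigma_L^2$. Its first term appears benign, because it vanishes at stationary points. For each half of (1) taken alone, it is benign. When $\sigma_L=0$, nonconvex minimization keeps its $1/\epsilon^2$ rate, and strongly concave maximization keeps its accelerated $\sqrt\kappa$ rate (Vaswani et al., 2019). One might therefore expect that the guarantees of Sharma et al. can be improved, when $\sigma_L=0$, to the noiseless rate $\sqrt\kappa/\epsilon^2$. We prove that they cannot, and we determine how far they can be improved.

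**Table 1.** Stochastic gradient complexity under purely relative noise ($\beta_L=1$, $\sigma_L=\sigma_G=0$, $n=1$). Section 5 treats general parameters.

| Work | Lower bound | Upper bound |
|---|---|---|
| *Nonconvex-Strongly-Concave (NC-SC)* | | |
| Sharma et al. (2023)$^a$ | – | $O(\kappa^3/\epsilon^2)$ |
| S. Zhang et al. (2021); Li et al. (2021); W. Wu et al. (2026)$^b$ | $\Omega(\sqrt\kappa/\epsilon^2)$ | – |
| **This work** (Theorems 1, 2) | $\tilde\Omega(\kappa/\epsilon^2)$ | $\tilde O(\kappa/\epsilon^2)$ |
| *Nonconvex-Concave (NC-C)* | | |
| Sharma et al. (2023)$^a$ | – | $O(1/\epsilon^6)$ |
| Q. Wu et al. (2026); Pan et al. (2026)$^b$ | $\Omega(1/\epsilon^3)$ | – |
| **This work** (Theorems 3, 4) | $\tilde\Omega(1/\epsilon^4)$ | $\tilde O(1/\epsilon^4)$ |

$^a$ Read off from the full statements and step-size conditions in their appendices. See also Remark 3.
$^b$ These bounds hold already for exact gradients.

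**Contributions.**

- For NC-SC problems we prove the lower bound $\tilde\Omega(\beta_L^2\kappa/\epsilon^2)$. It holds for all randomized algorithms, with identical clients and free communication.
- For NC-C problems we prove the lower bound $\tilde\Omega(\beta_L^2/\epsilon^4)$. So noise that vanishes at stationary points worsens the exponent of $\epsilon$.
- We give a federated algorithm that matches both bounds up to logarithms. It uses $\tilde O(\sqrt\kappa/\epsilon^2)$ and $\tilde O(1/\epsilon^3)$ communication rounds, respectively. Its batch size grows with $\kappa$ or $1/\epsilon$, and our lower bounds show that this growth is necessary.

## 2 Related Work

### 2.1 Single-client minimax

**Nonconvex-Strongly-Concave (NC-SC).** With exact gradients, the complexity is $\tilde\Theta(\sqrt\kappa/\epsilon^2)$ (Lin et al., 2020b; S. Zhang et al., 2021; Li et al., 2021). Additive noise of variance $\sigma^2$ contributes the leading term $\kappa\sigma^2/\epsilon^4$. X. Zhang et al. (2022) attain this term. Zhou (2026) and S. Zhang et al. (2026) prove it necessary for zero-respecting algorithms, and W. Wu et al. (2026) do so for all randomized algorithms.

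**Nonconvex-Concave (NC-C).** The corresponding rates are $\tilde O(\epsilon^{-3})$ (Lin et al., 2020b) and $O(\epsilon^{-6})$ (X. Zhang et al., 2022). Pan et al. (2026) show that the first is optimal for deterministic algorithms. Q. Wu et al. (2026) show that both are optimal for zero-respecting algorithms. Song and Xu (2026) treat variance-reduced methods.

**Relative noise.** In minimization, the condition is known as strong growth (Vaswani et al., 2019). For cocoercive variational inequalities it also permits the noiseless $O(1/T)$ rate (Antonakopoulos et al., 2021).

### 2.2 Distributed/Federated Minimax

Deng and Mahdavi (2021), Sharma et al. (2022) and Shen et al. (2023) analyze local descent-ascent methods under additive noise. Sharma et al. (2023) add relative noise and unequal local computation. They also observe that relative noise makes the variance of the aggregated gradient depend on the data heterogeneity.

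**Differences from Related Existing Work.** The stochastic terms in the lower bounds above vanish with the additive noise, whereas ours do not. We borrow several tools:

- Staggered pieces under a maximum come from Nemirovski and Yudin (1983).
- Gated chains and soft projections come from Carmon et al. (2020).
- Bernoulli masking of randomly rotated coordinates comes from Arjevani et al. (2023).
- Zhou (2026) hides primal progress behind a small dual slope.
- W. Wu et al. (2026) rotate the two players separately and couple the run to an auxiliary interaction, as we do.

The new ingredients are the tree construction and Lemma B.2, which shows that its primal gradient supplies the noise needed to hide its dual slopes. Our upper bound adapts the accelerated proximal scheme (Lin et al., 2020b) to relative noise, using an inexact model in the sense of Devolder et al. (2014).

## 3 Preliminaries

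**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\nabla=(\nabla_x,\nabla_y)$. We write
$$\Phi(x)=\max_yF(x,y),\qquad \Phi_{1/2L}(x)=\min_{x'}\{\Phi(x')+L\|x'-x\|^2\}.$$
A tilde hides powers of $\log\kappa$ in the NC-SC case and of $\log(LD/\epsilon)$ in the NC-C case. These parameters are defined below.

**Convergence Metrics.**

**Definition 1 ($\epsilon$-Stationarity).** A random point $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi_{1/2L}(\hat x)\|\le\epsilon$. In the NC-SC case we also treat the criterion $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$.

**Definition 2 (Algorithms).** In one *call*, an algorithm picks a client and a point, and receives one stochastic gradient drawn with fresh randomness. Its choices and its output are arbitrary measurable functions of a random seed and all earlier answers. It receives no function values. In one *communication round*, the server sends a message to the clients, and they make calls and reply.

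Our lower bounds count calls and charge nothing for communication. As usual, the dimension of the hard instance depends on the parameters. The first three assumptions are those of Sharma et al. (2023).

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Local Variance).** The oracle of client $i$ is unbiased, and
$$\mathbb E\|\nabla f_i(x,y;\xi)-\nabla f_i(x,y)\|^2\le\beta_L^2\|\nabla f_i(x,y)\|^2+\sigma_L^2 .$$

**Assumption 3 (Global Heterogeneity).** At every point, and for every probability vector $w$,
$$\textstyle\sum_iw_i\|\nabla_xf_i\|^2\le\beta_G^2\|\sum_iw_i\nabla_xf_i\|^2+\sigma_G^2,$$
and likewise for $\nabla_y$. If $n=1$, we take $\sigma_G=0$.

**Assumption 4 (Initial Gap).** $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-F(0,0)\le\Delta$.

The noise parameters enter our results only through
$$\mathcal V:=\beta_L^2\beta_G^2+\frac{\sigma_L^2+\beta_L^2\sigma_G^2}{\epsilon^2}.$$

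## 4 Hard Instance for Minimax Optimization with Relative Noise

### 4.1 Limitations of Zero-Chains

This subsection is motivation and is not used in the proofs. In a zero-chain, the gradient at a point supported on the first $m$ coordinates is supported on the first $m+1$. Stochastic lower bounds hide the one new component under noise.

Relative noise defeats this plan. An algorithm can move to a stationary point of the problem restricted to the coordinates it knows. There the new component is the entire gradient, so about $1+\beta_L^2$ calls expose it. Nor can the chain be longer than the noiseless complexity. This route therefore stops at $(1+\beta_L^2)\sqrt\kappa/\epsilon^2$.

We use a longer chain, with about $\kappa/\epsilon^2$ coordinates, and allow it to have shortcuts. A shortcut that skips $j$ coordinates will be smaller than the primal gradient by a factor of order $\sqrt j$. Exact gradients reveal it at once. Under relative noise, waiting for it takes as long as walking.

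### 4.2 Proposed Tree Construction

Fix two $C^2$ functions on $\mathbb R$:

- $s$ has $0\le s'\le1$, equals the identity on $[-2,2]$, and is constant on $(-\infty,-3]$ and on $[3,\infty)$. Hence $|s|\le3$.
- $\gamma$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.

Fix integers $k,T\ge1$ and put $H=11k+1$. Take the complete binary tree with $k$ levels. Let $|v|$ be the number of nodes in the subtree rooted at $v$. Subtrees on one level are disjoint, so
$$\textstyle\sum_v|v|\le k2^k.\tag{2}$$

Put $m_0=2^k+1$ and $\chi=1+1/\ln m_0$. For $a\in\mathbb R^{m_0}$ define
$$\operatorname{smax}(a)=\max\Big\{\langle\rho,a\rangle-\tfrac1\chi\textstyle\sum_j\rho_j^\chi\ :\ \rho\ge0,\ \sum_j\rho_j=1\Big\}.$$
This is the smoothing of Nesterov (2005) with a sparse regularizer (Peters et al., 2019). We call the maximizing $\rho_j$ the *weight* of the entry $a_j$. An entry that is at least $1$ below another has weight zero (Lemma A.1).

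The instance has $T$ stages. Stage $t$ has a primal coordinate $z_t$ and its own copy of the tree. Each node $v$ of that copy has a primal coordinate $x_v$ and a dual coordinate $y_v$. The vector $x$ collects all primal coordinates, including the $z_t$. Within stage $t$, define
$$g_{\rm root}=8+s(x_{\rm root}),\qquad g_c=g_v+\delta_c+s(x_c)-9(1-\gamma(x_v)),$$
where $c$ is a child of $v$, with $\delta_c=8$ for a left child and $\delta_c=4$ for a right child. Thus $g_v\le H-1$ for every node. Also define
$$g_*=4+s(z_t)+H\gamma(z_t),\qquad \theta_t=H(1-\gamma(z_{t-1}))\quad(\theta_1=0),$$
$$V_t=\operatorname{smax}\Big(0,\ \ g_*-\theta_t,\ \ \big(g_v-\theta_t-y_v/\sqrt{|v|}\big)_v\Big).\tag{3}$$
We call the first two entries the *floor* and the *exit*. We write $\rho_*$ and $\rho_v$ for the weights of the exit and of node $v$.

Let $b(x)$ have coordinates $(-1-x_j)_+$. Let $P(x)=\|b\|^2/2$ if $\|b\|\le1$, and $P(x)=\|b\|-1/2$ otherwise. The core function is
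$$\Psi(x,y)=P(x)-\sum_{t=1}^TV_t-\sum_{t=1}^{T-1}\gamma(2z_{t+1})\,(3+s(z_t)).\tag{4}$$

We order its $N=T(2^{k+1}-1)$ coordinates by a depth-first tour. The tour of $v$ lists $x_v$, the tour of its left child, the tour of its right child, and then $y_v$. It has length $2|v|$. Stage $t$ lists the tour of its root followed by $z_t$. The stages are listed in order, so $z_T$ is last.

The construction works as follows. The root covers the exit, so an algorithm must discover $y_{\rm root}$ and use it to lower the root. While $|x_v|<2$, the entry of $v$ has slope $1$ in $x_v$ and slope only $|v|^{-1/2}$ in $y_v$. Relative noise then hides $y_v$ for about $|v|$ calls. Increasing $x_v$ removes the noise, but it also lets the children of $v$ cover $v$. They must then be lowered one after the other, which again costs about $|v|$ calls. All primal slopes have the same sign, so the algorithm cannot cancel one against another.

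## 5 Complexity Results

Throughout this section, $c$ and $C$ are positive universal constants.

### 5.1 Nonconvex-Strongly-Concave (NC-SC) Case

**Assumption 5 (Strong Concavity).** Each $f_i(x,\cdot)$ is $\mu$-strongly concave. We write $\kappa=L/\mu$.

**Theorem 1.** *Let $\beta_L>0$, $\beta_G=1$, $\kappa\ge C$ and $L\Delta/\epsilon^2\ge C\log^4\kappa$. Consider any algorithm that makes at most*
$$\frac{c}{\log^{10}\kappa}\cdot\frac{\kappa L\Delta}{\epsilon^2}\Big(\beta_L^2+\frac{\sigma_L^2+\beta_L^2\sigma_G^2}{\epsilon^2}\Big)$$
*calls, summed over the clients. There is an instance satisfying Assumptions 1–5 on which, with probability at least $5/8$, its output has*
$$\|\nabla\Phi(\hat x)\|\ge2\epsilon\quad\text{and}\quad\|\nabla\Phi_{1/2L}(\hat x)\|\ge2\epsilon .$$
*In particular, the output meets neither criterion of Definition 1.*

The proof is in Appendix B.

**Remark 1.** The new term is $\beta_L^2\kappa L\Delta/\epsilon^2$. The term in $\sigma_L^2$ is known, without the logarithms (Section 2.1). The term in $\beta_L^2\sigma_G^2$ comes from a short reduction to additive noise. It confirms, for every algorithm, the assertion of Sharma et al. (2023) that the dependence on $\sigma_G$ cannot be avoided when $\beta_L>0$.

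For the upper bound, let $G(x,y)=(G_x,G_y)$ be the result of one communication round. In this round each client averages $\tau$ stochastic gradients at $(x,y)$, and the server averages the $n$ replies.

> **Algorithm 1.** Parameters: $\tau,I,J,K$, and $\alpha=1/(2\sqrt\kappa)$.
>
> **Prox**$(z,y)$: Set $v\leftarrow y$. Perform steps 1–4 a total of $K$ times, then return $(x,y)$.
> 1. Set $w\leftarrow(y+\alpha v)/(1+\alpha)$ and $x\leftarrow z$.
> 2. Repeat $J$ times: $x\leftarrow x-\frac1{3L}\big(G_x(x,w)+2L(x-z)\big)$.
> 3. Set $\hat g\leftarrow G_y(x,w)$.
> 4. Set $y\leftarrow w+\hat g/(4L)$ and $v\leftarrow(1-\alpha)v+\alpha w+(\alpha/\mu)\hat g$.
>
> **Main:** Start from $(z_0,y_0)=(0,0)$ and set $(z_{t+1},y_{t+1})=\mathbf{Prox}(z_t,y_t)$. Return $z_t$ for $t$ uniform in $\{0,\dots,I-1\}$.

**Theorem 2.** *Suppose Assumptions 1–5 hold and $\epsilon^2\le L\Delta$. With $\tau=O(1+\sqrt\kappa\,\mathcal V/n)$ and suitable $I,J,K$, Algorithm 1 returns an $\epsilon$-stationary point in $\tilde O(\sqrt\kappa L\Delta/\epsilon^2)$ rounds. The number of calls per client is*
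$$\tilde O\Big(\frac{L\Delta}{\epsilon^2}\Big(\sqrt\kappa+\frac{\kappa\mathcal V}{n}\Big)\Big).$$
*One further run of* **Prox***, with $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(\sqrt\kappa+\kappa^3\mathcal V/n)$ calls per client, gives $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$.*

The proof is in Appendix C. The further run does not affect the order of the cost once $L\Delta/\epsilon^2\ge\kappa^2$. Comparing the two theorems gives the following.

**Corollary 1 (Optimal Gradient Complexity and Batch Size).** *Under the conditions of Theorem 1:*

- *If $n\le\sqrt\kappa\,\mathcal V$, the optimal number of calls per client is $\tilde\Theta(\kappa\mathcal VL\Delta/(n\epsilon^2))$.*
- *Suppose client $i$ makes $\tau_i$ calls per round. Reaching $\epsilon$-stationarity in $\tilde O(\sqrt\kappa L\Delta/\epsilon^2)$ rounds requires $\sum_i\tau_i=\tilde\Omega(\sqrt\kappa\,\mathcal V)$, whatever local optimizers are used.*

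### 5.2 Nonconvex-Concave (NC-C) Case

**Assumption 6 (Concavity).** Each $f_i(x,\cdot)$ is concave. For every $x$, the function $F(x,\cdot)$ has a maximizer of norm at most $D$.

**Theorem 3.** *Let $\beta_L>0$, $\beta_G=1$, $LD/\epsilon\ge C$, $\Delta\le LD^2$ and $L\Delta/\epsilon^2\ge C\log^4(LD/\epsilon)$. Consider any algorithm that makes at most*
$$\frac{c}{\log^{14}(LD/\epsilon)}\cdot\frac{L^3D^2\Delta\,\mathcal V}{\epsilon^4}$$
*calls, summed over the clients. There is an instance satisfying Assumptions 1–4 and 6 on which $\|\nabla\Phi_{1/2L}(\hat x)\|\ge2\epsilon$ with probability at least $5/8$. In this instance each $f_i$ is $(\sqrt{L\Delta}+\sigma_G)$-Lipschitz in $x$.*

**Theorem 4.** *Suppose Assumptions 1–4 and 6 hold, $\epsilon\le LD$ and $\epsilon^2\le L\Delta$. Algorithm 1, applied to a regularized objective, returns an $\epsilon$-stationary point in $\tilde O(L^2D\Delta/\epsilon^3)$ rounds. The number of calls per client is*
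$$\tilde O\Big(\frac{L^2D\Delta}{\epsilon^3}+\frac{L^3D^2\Delta\,\mathcal V}{n\epsilon^4}\Big).$$

The proofs are in Appendices B and C. For fixed $n$ and $\beta_L>0$, and with $\sigma_L=\sigma_G=0$, the complexity is therefore $\tilde\Theta(\epsilon^{-4})$.

**Remark 2.** The instance of Theorem 3 satisfies the Lipschitz assumption of Sharma et al. (2023). Its clients share their maximizer in $y$, so the lower bound also applies to the one-point-concave class of that paper.

**Remark 3.** We use Assumption 2 as Sharma et al. state it, for the joint gradient. Their proofs apply it to each block separately. Our oracle lets the primal gradient create noise in the dual block, so our lower bounds do not cover that more restrictive blockwise model.

## 6 Conclusion

Relative noise is harmless for nonconvex minimization and for concave maximization, but it has a polynomial cost when the two are combined. The optimal gradient complexity rises from $\sqrt\kappa/\epsilon^2$ to $\kappa/\epsilon^2$ for NC-SC problems, and from $\epsilon^{-3}$ to $\epsilon^{-4}$ for NC-C problems. We have not optimized the logarithmic factors. The blockwise noise model and the dependence on $\beta_G>1$ are not settled here.

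# Appendix

Appendix A collects basic facts. Appendix B proves the lower bounds, and Appendix C proves the upper bounds.

## A Background

**Lemma A.1 (Smoothed Maximum).** *The function $\operatorname{smax}$ is convex, its gradient is the weight vector $\rho(a)$, and $\max_ja_j-1\le\operatorname{smax}(a)\le\max_ja_j$. Moreover:*

*(a) If $a_j\le a_i-1$ for some $i$, then $\rho_j(a)=0$.*

*(b) $\|\rho(a)-\rho(a')\|_1\le \mathrm e\ln m_0\,\|a-a'\|_\infty$.*

*Proof.* The regularizer is strictly convex and takes values in $[0,1]$. With Danskin's theorem, this gives the first assertions.

For (a), suppose $\rho_j>0$. Moving mass from $j$ to $i$ increases the objective at rate $a_i-a_j-\rho_i^{\chi-1}+\rho_j^{\chi-1}>0$, a contradiction.

For (b), note that $1<\chi<2$. In the relative interior of the simplex, the Cauchy–Schwarz and Jensen inequalities bound the Hessian form of the regularizer:
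$$(\chi-1)\sum_j\rho_j^{\chi-2}h_j^2\ge\frac{(\chi-1)\|h\|_1^2}{\sum_j\rho_j^{2-\chi}}\ge\frac{(\chi-1)\|h\|_1^2}{m_0^{\chi-1}}=\frac{\|h\|_1^2}{\mathrm e\ln m_0}.$$
This strong convexity extends to the closed simplex by continuity. Adding the optimality conditions at $a$ and $a'$ gives $\|\rho-\rho'\|_1^2\le \mathrm e\ln m_0\,\langle\rho-\rho',a-a'\rangle$. ∎

We also use the following standard facts (Lin et al., 2020a; Davis and Drusvyatskiy, 2019).

**Lemma A.2.** *Let $F$ be $L$-smooth, with $\Phi$ finite.*

*(a) The function $\Phi+L\|\cdot-z\|^2$ is $L$-strongly convex. Its minimizer $\hat z$ satisfies $\nabla\Phi_{1/2L}(z)=2L(z-\hat z)\in\partial\Phi(\hat z)$.*

*(b) If $F$ is $\mu$-strongly concave in $y$, with maximizer $y^*(x)$, then $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$, and $\nabla\Phi$ is $2\kappa L$-Lipschitz.*

In case (b), the bound $\|y-y^*(x)\|\le\|\nabla_yF(x,y)\|/\mu$ gives
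$$\|\nabla\Phi(x)\|\le2\kappa\|\nabla F(x,y)\|\quad\text{for every }y.\tag{5}$$

## B Lower Bounds (Theorems 1 and 3)

We state the intermediate lemmas in B.1, deduce the theorems in B.2, and prove the lemmas in B.3.

### B.1 Intermediate Lemmas

**Lemma B.1 (Regularity).** *There is a universal $C_0\ge1$ such that, with $A=C_0k\sqrt T$:*

*(a) $\Psi$ is concave in $y$ and $C_0k^3$-smooth. Also $\|\nabla_x\Psi\|\le A$ and $\|\nabla_y\Psi\|\le\sqrt T$.*

*(b) Each term of (4), taken with its sign, has a nonpositive derivative in every primal coordinate. This derivative vanishes when the coordinate is at least $3$.*

*(c) If some primal coordinate is at most $-2$, then $\|\nabla_x\Psi\|\ge1$.*

*(d) $\Psi(0,y)\le T$ and $\Psi(x,0)\ge-(H+13)T$ for all $x,y$.*

The next lemma is the main step. It bounds every shortcut by the primal gradient. For $\phi\in\mathbb R^N$, we write $\phi^x$ and $\phi^y$ for the primal and dual parts.

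**Lemma B.2 (Shortcuts).** *Let $q\in\mathbb R^N$ be supported on the first $m<N$ coordinates, and let $\phi=\nabla\Psi(q)$. At most $k+1$ indices $j>m$ have $\phi_j\ne0$. Moreover,*
$$|\phi_{m+1}|\le1,\qquad\sum_{j>m+1}(j-m)\,\phi_j^2\le2\min\{1,\|\phi^x\|^2\}.$$

Let $\ell=C_1k^3$, where the universal constant $C_1\ge4C_0^2$ is fixed in Lemma B.4. Define
$$\mu_0=\frac1{2Hk2^k},\qquad D_0^2=2H^2k2^k,\qquad\omega(y)=\frac{\mu_0}2\|y\|^2+\frac\ell8(\|y\|-D_0)_+^2 .$$

**Lemma B.3 (Large Gradient).** *If $z_T<2$ and $y^*$ maximizes $\Psi(x,\cdot)-\omega$, then $\|\nabla_x\Psi(x,y^*)\|\ge1/2$.*

We now embed $\Psi$ in a large dimension $d$. Let $U$ and $W$ be matrices with $d$ rows and orthonormal columns. They have one column for each primal and each dual coordinate, respectively. List these columns in tour order as $u_1,\dots,u_N$. Put $R=6A\sqrt N$, and for $x,y\in\mathbb R^d$ define
$$\pi(x)=R\,s\Big(\frac{\|x\|}R\Big)\frac{x}{\|x\|},\qquad \bar F(x,y)=\Psi(U^\top\pi(x),W^\top y)+\int_0^{\|x\|}\gamma(r/R)\,dr-\omega(y),$$
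with $\pi(0)=0$. Let $\bar\Phi=\max_y\bar F$. Let $q(x,y)\in\mathbb R^N$ be the argument of $\Psi$, in tour order. Its last coordinate $q_N$ depends only on $x$.

**Lemma B.4 (Embedding).** *For a large enough universal $C_1$, the function $\bar F$ is $\ell$-smooth, $\mu_0$-strongly concave in $y$, and $2A$-Lipschitz in $x$. Moreover:*

*(a) $\|\nabla_x\bar F(x,y)\|\ge\frac12\min\{1,\|\nabla_x\Psi(q)\|\}$.*

*(b) If $|q_N|\le1$, then $\|\nabla\bar\Phi(x)\|\ge\frac14$ and $\|\nabla\bar\Phi_{1/2\ell}(x)\|\ge\frac14$. In that case also $\|\nabla\bar F(x,y)\|\ge g_0:=\mu_0/(8\ell)$.*

**The oracle.** Fix $\beta>0$, $\sigma\ge0$, and put
$$\nu=\frac{\beta^2+\sigma^2}{54},\qquad Q=\Big\lfloor\frac{\nu N}{8(k+1)}\Big\rfloor,\qquad p_0=\frac1{8(Q+1)}.$$
Choose $R'$ so large that $\beta(\mu_0R'-\sqrt T)\ge2A/\sqrt{p_0}$. Choose $\zeta\in(0,1)$ so small that $\eta:=\ell\sqrt N\zeta$ satisfies $\eta\le g_0$ and $\eta^2/p_0\le\beta^2g_0^2/2$.

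At a query $(x,y)$, let $\pi'(x)$ be the Jacobian of $\pi$, which is symmetric. For $\phi\in\mathbb R^N$ set
$$\operatorname{Lift}(\phi)=\Big(\pi'(x)U\phi^x+\gamma\Big(\frac{\|x\|}R\Big)\frac x{\|x\|},\ \ W\phi^y-\nabla\omega(y)\Big).$$
Then $\nabla\bar F=\operatorname{Lift}(\nabla\Psi(q))$. If $|q_N|>\zeta$, the oracle returns $\nabla\bar F$. Otherwise it forms a vector $\hat\phi$ as follows.

- If $\|y\|>R'$, then $\hat\phi=0$.
- If $\|y\|\le R'$, let $m$ be the last index with $|q_m|>\zeta$, or $m=0$ if there is none. Let $\phi=\nabla\Psi(q_1,\dots,q_m,0,\dots,0)$. Put $\hat\phi_j=\phi_j$ for $j\le m$, and for $j>m$ put
$$\hat\phi_j=\frac{\xi_j}{p_j}\phi_j,\qquad p_j=\min\Big\{1,\frac1{\nu(j-m)}\Big\}.$$

It then returns
$$\operatorname{Lift}\Big(\hat\phi+\frac{\xi_0}{p_0}\big(\nabla\Psi(q)-\mathbb E\hat\phi\big)\Big).$$
Here $\xi_j=\mathbf 1\{\upsilon_j\le p_j\}$, where $\upsilon_0,\dots,\upsilon_N$ are fresh independent uniform variables on $[0,1]$.

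**Lemma B.5 (Variance).** *The oracle is unbiased, and its variance is at most $\beta^2\|\nabla\bar F(x,y)\|^2+\sigma^2$ at every point.*

**Lemma B.6 (Progress).** *Let $d$ be large enough, and let $U,W$ be independent and uniformly distributed. The output of any algorithm that makes at most $Q$ calls has $|q_N|\le\zeta$ with probability at least $5/8$.*

### B.2 Proof of Theorems 1 and 3

**Scaling.** Put $r=8\epsilon\ell/L$ and
$$F(x,y)=\frac{Lr^2}{\ell}\bar F\Big(\frac xr,\frac yr\Big),\qquad T=\Big\lfloor\frac{L\Delta}{64\epsilon^2\ell(H+14)}\Big\rfloor.$$
Then $F$ is $L$-smooth and $(L\mu_0/\ell)$-strongly concave in $y$. The gradients of $F$, $\Phi$ and $\Phi_{1/2L}$ are $8\epsilon$ times those of $\bar F$, $\bar\Phi$ and $\bar\Phi_{1/2\ell}$ at the rescaled point. Lemma B.1(d) gives $\Phi(0)-\inf_xF(x,0)\le\Delta$, which implies Assumption 4.

**Clients.** Add one more primal coordinate $x_0$, on which $F$ does not depend. Set $f_i=F+b_ix_0$, where $\sum_ib_i=0$ and $\sigma_G/2\le|b_i|\le\sigma_G$. Such numbers exist: use pairs $\pm\sigma_G$, and one triple $(\sigma_G,-\sigma_G/2,-\sigma_G/2)$ if $n\ge3$ is odd. Assumptions 1 and 3 hold with $\beta_G=1$, and $\|\nabla f_i\|^2\ge\|\nabla F\|^2+\sigma_G^2/4$.

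Client $i$ uses the rescaled oracle with
$$\beta=\beta_L,\qquad\sigma^2=\frac{\sigma_L^2+\beta_L^2\sigma_G^2/4}{64\epsilon^2},$$
and appends the known constant $b_i$. By Lemma B.5, Assumption 2 holds. A call to any client can be simulated by one call to the oracle for $\bar F$.

**Number of calls.** Suppose $T\ge1$. Since $\nu=\Theta(\mathcal V)$, $N\ge T2^k$ and $\ell(H+14)=\Theta(k^4)$,
$$\frac{\nu N}{8(k+1)}=\Omega\Big(\frac{2^k}{k^5}\cdot\frac{L\Delta\,\mathcal V}{\epsilon^2}\Big).\tag{6}$$
Consider an algorithm that makes at most $Q$ calls. By Lemma B.6 and averaging, some fixed pair $(U,W)$ gives $|q_N|\le\zeta$ at the output with probability at least $5/8$. On that event, Lemma B.4(b) gives $\|\nabla\Phi(\hat x)\|\ge2\epsilon$ and $\|\nabla\Phi_{1/2L}(\hat x)\|\ge2\epsilon$. It remains to choose $k$.

**Theorem 1.** Take the largest $k$ with $\ell/\mu_0\le\kappa$. Then Assumption 5 holds. Since $\ell/\mu_0=\Theta(k^52^k)$, we have $k=O(\log\kappa)$ and $2^k=\Omega(\kappa/k^5)$. The hypotheses ensure $k\ge1$ and $T\ge1$. Now (6) gives the stated bound.

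**Theorem 3.** Take the largest $k$ with $rD_0\le D/2$. Since $r^2D_0^2=\Theta(k^92^k\epsilon^2/L^2)$, we have $k=O(\log(LD/\epsilon))$ and $2^k=\Omega(L^2D^2/(\epsilon^2k^9))$. Again $k,T\ge1$, and (6) gives the stated bound.

We check Assumption 6. The maximizer $y^*$ of $\bar F(x,\cdot)$ has $\|\nabla\omega(y^*)\|\le\sqrt T$, so $\|y^*\|\le D_0+4\sqrt T/\ell$. After rescaling, its norm is at most
$$\frac D2+\frac{32\epsilon\sqrt T}L\le\frac D2+4\sqrt{\frac{\Delta}{L\ell(H+14)}}\le D,$$
because $\Delta\le LD^2$ and $\ell(H+14)\ge64$. Finally, $\|\nabla_xF\|\le16\epsilon C_0k\sqrt T\le\sqrt{L\Delta}$, because $C_1\ge4C_0^2$. ∎

### B.3 Proofs of the Intermediate Lemmas

**Proof of Lemma B.1.** The entries in (3) are affine in $y$, so $\Psi$ is concave in $y$.

Each entry is a sum of functions of single coordinates. It involves at most $k$ coordinates $x_v$, with first and second derivatives $O(1)$. It involves at most two coordinates $z_t$, with first and second derivatives $O(k)$. It involves at most one dual coordinate, linearly and with slope at most $1$. So each entry is $O(k)$-Lipschitz and $O(k)$-smooth.

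The gradient of $V_t$ is the weighted average of the gradients of its entries. Hence $\|\nabla V_t\|=O(k)$ and $\|\nabla_yV_t\|\le1$. By Lemma A.1(b), $V_t$ is $O(k^3)$-smooth. In each of the two sums in (4), terms whose indices have the same parity use disjoint variables. Also $\nabla P=-b/\max\{1,\|b\|\}$ is $1$-Lipschitz and has norm at most $1$. This proves (a).

Part (b) holds because $s$ and $\gamma$ are nondecreasing and constant on $[3,\infty)$, and $3+s\ge0$. In (c) we have $\|b\|\ge1$, so $\|\nabla P\|=1$. By (b), the other terms cannot cancel $\nabla P$.

For (d), use $V_t\ge-1$ everywhere and $V_t\le H+7$ at $y=0$. The terms of the last sum lie in $[0,6]$, and $P\ge P(0)=0$. ∎

**Proof of Lemma B.2.** Let $t$ be the stage that contains coordinate $m+1$. Then $z_t=0$, and all coordinates of later stages vanish.

*Only $V_t$ contributes beyond position $m$.* In a later stage $t'$, we have $\theta_{t'}=H$ and $z_{t'}=0$. So every entry except the floor is at most $-1$, and $\nabla V_{t'}=0$. Earlier stages involve only the first $m$ coordinates. Each term of the last sum in (4) either vanishes near $q$ or involves only the first $m$ coordinates. Finally, $P$ has zero derivative in any coordinate that equals $0$.

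Call a node of stage $t$ *current* if its tour contains position $m+1$, and *future* if its tour starts after that position. Current nodes form a path from the root, so there are at most $k$ of them. Both kinds have $y_v=0$, and future nodes also have $x_v=0$.

*Future nodes have weight zero.* Let $c$ be a future node. It is not the root. Its parent $v$ is current or future. There are two cases.

- If $x_v$ lies after position $m$, then $x_v=0$. So $g_c=g_v+\delta_c-9\le g_v-1$.
- Otherwise, the tour of the left child $c'$ of $v$ starts no later than position $m+1$. So $c$ is the right child. The coordinate $y_{c'}$ comes just before $x_c$, so it lies after position $m$ and is zero. Also $g_{c'}-g_c=4+s(x_{c'})\ge1$.

In both cases Lemma A.1(a) gives $\rho_c=0$. Similarly, suppose $z_t$ is not coordinate $m+1$. Then the root is current and $g_{\rm root}-g_*=4+s(x_{\rm root})\ge1$, so $\rho_*=0$.

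A coordinate $x_c$ appears only in the entries of $c$ and its descendants. Hence, for $j>m+1$, we can have $\phi_j\ne0$ only if coordinate $j$ is $y_v$ for a current node $v$. This proves the first assertion. The component $\phi_{m+1}$ equals $-\rho_v$, $\rho_v/\sqrt{|v|}$ or $-\rho_*$, according as that coordinate is $x_v$, $y_v$ or $z_t$. So $|\phi_{m+1}|\le1$.

*Each shortcut forces a primal slope.* Let $S$ be the set of current nodes $v$ such that $\rho_v>0$ and $y_v$ has position $j>m+1$. The tour of such a node contains positions $m+1,\dots,j$, so $j-m\le2|v|$. Since $\phi_j=\rho_v/\sqrt{|v|}$,
$$\sum_{j>m+1}(j-m)\phi_j^2\le2\sum_{v\in S}\rho_v^2\le2 .\tag{7}$$

We claim that $x_v<2$ for every $v\in S$. Suppose $x_v\ge2$. Then $x_v$ has position at most $m$, while $y_v$ has position at least $m+2$. So $v$ is not a leaf. For its right child $c$, the coordinate $y_c$ comes just before $y_v$, and is therefore zero. But $g_c=g_v+4+s(x_c)\ge g_v+1$. This forces $\rho_v=0$, a contradiction.

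If some primal coordinate is at most $-2$, then (7) and Lemma B.1(c) finish the proof. Otherwise $s'(x_v)=1$ for all $v\in S$. Lemma B.1(b) then gives $|\partial\Psi/\partial x_v|\ge\rho_v$, so $\sum_{v\in S}\rho_v^2\le\|\phi^x\|^2$. ∎

**Proof of Lemma B.3.** By Lemma B.1(c), we may assume that all primal coordinates exceed $-2$. If $z_t<2$ and $z_{t+1}\ge1$ for some $t$, then the last sum in (4) and Lemma B.1(b) give $|\partial\Psi/\partial z_t|\ge1$. So assume that this never happens. Let $t$ be the first index with $z_t<2$. Then $z_{t'}<1$ for all $t'>t$.

Let $y^\circ$ maximize $\Psi(x,y)-\frac{\mu_0}2\|y\|^2$. Its optimality condition is $\mu_0y^\circ_v=\rho_v/\sqrt{|v|}$, so $y^\circ\ge0$. If $\rho_v>0$, then the entry of $v$ exceeds $-1$, by comparison with the floor. Since $g_v\le H-1$, this gives $y^\circ_v\le H\sqrt{|v|}$. The same bound is trivial if $\rho_v=0$. By (2), every stage satisfies
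$$\sum_v\rho_v\le\mu_0H\sum_v|v|\le\frac12,\qquad\sum_v(y_v^\circ)^2\le H^2k2^k.$$

In stages before $t$, the exit exceeds every node entry by at least $1$. In stages after $t+1$, the floor does. So $y^\circ$ vanishes outside stages $t$ and $t+1$, and $\|y^\circ\|\le D_0$. The second term of $\omega$ therefore vanishes at $y^\circ$, and $y^*=y^\circ$.

In stage $t$ we have $\theta_t=0$ and $g_*\ge1$, so the floor has weight zero. Hence $\rho_*\ge1/2$. Since $s'(z_t)=1$, Lemma B.1(b) gives $|\partial\Psi/\partial z_t|\ge1/2$. ∎

**Proof of Lemma B.4.** The map $\pi$ is the identity on the ball of radius $2R$, and $\|\pi\|\le3R$. Write $\bar x=x/\|x\|$ and $t=\|x\|/R$. Then
$$\pi'(x)=\frac{s(t)}t(I-\bar x\bar x^\top)+s'(t)\,\bar x\bar x^\top .$$
This matrix has norm at most $1$ and is $O(1/R)$-Lipschitz in $x$. Since $A\le R$, the function $\bar F+\omega$ is $O(k^3)$-smooth, with a constant independent of $C_1$. The function $\omega$ is $\mu_0$-strongly convex and $(\mu_0+\ell/4)$-smooth. So $\bar F$ is $\mu_0$-strongly concave in $y$, and it is $\ell$-smooth for large $C_1$. Also $\|\nabla_x\bar F\|\le A+1\le2A$.

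(a) Let $w=U\nabla_x\Psi(q)$. If $\|x\|\le R$, then $\nabla_x\bar F=w$. Otherwise $\|\pi(x)\|\ge R$. Lemma B.1(b) gives
$$\langle w,\pi(x)\rangle\ge-3\|\nabla_x\Psi(q)\|_1\ge-3\sqrt N\|w\|,$$
and therefore
$$\langle w,\bar x\rangle\ge-\frac{\|w\|}{2A}\ge-\frac12\min\{1,\|w\|\}.$$
If $R<\|x\|\le2R$, then $\nabla_x\bar F=w+\gamma(t)\bar x$. Its squared norm is at least $\|w\|^2-\gamma(t)\|w\|+\gamma(t)^2\ge\frac34\|w\|^2$. If $\|x\|>2R$, then $\langle\nabla_x\bar F,\bar x\rangle=s'(t)\langle w,\bar x\rangle+1\ge\frac12$.

(b) Since $\omega$ increases with $\|y\|$, the maximizer of $\bar F(x,\cdot)$ lies in the range of $W$. Part (a) and Lemma B.3 therefore give $\|\nabla\bar\Phi(x)\|\ge1/4$ whenever $q_N<2$. The bound on $\|\nabla\bar F\|$ follows from (5).

Now suppose $|q_N|\le1$ and $\|\nabla\bar\Phi_{1/2\ell}(x)\|<1/4$. By Lemma A.2(a), the proximal point $x'$ has $\|x'-x\|<1$ and $\|\nabla\bar\Phi(x')\|<1/4$. But $\pi$ is $1$-Lipschitz, so $q_N<2$ at $x'$. This is a contradiction. ∎

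**Proof of Lemma B.5.** Assume $|q_N|\le\zeta$, since otherwise the answer is exact. The map $\operatorname{Lift}$ is affine and $1$-Lipschitz. So the oracle is unbiased, and its variance is at most
$$\mathbb E\|\hat\phi-\mathbb E\hat\phi\|^2+\|\nabla\Psi(q)-\mathbb E\hat\phi\|^2/p_0.\tag{8}$$

If $\|y\|>R'$, then (8) is at most $4A^2/p_0$, while $\|\nabla_y\bar F\|\ge\mu_0R'-\sqrt T$. The choice of $R'$ settles this case.

Let $\|y\|\le R'$. Truncation moves $q$ by at most $\sqrt N\zeta$. By Lemma B.4(b),
$$\|\nabla\Psi(q)-\phi\|\le\eta\le g_0\le\|\nabla\bar F\|.$$
So the second term of (8) is at most $\frac12\beta^2\|\nabla\bar F\|^2$. Lemma B.4(a) gives
$$\min\{1,\|\phi^x\|\}\le2\|\nabla_x\bar F\|+\eta\le3\|\nabla\bar F\|.$$

We also have $|\phi_{m+1}|\le3\|\nabla\bar F\|$. For a primal coordinate, this follows from the last display and $|\phi_{m+1}|\le1$. For a dual coordinate, note that $\nabla\omega(y)$ is $y$ times a scalar in $[0,\ell]$, and that $|q_{m+1}|\le\zeta$. Hence
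$$|\phi_{m+1}|\le|\langle u_{m+1},\nabla_y\bar F\rangle|+\ell\zeta+\eta\le3\|\nabla\bar F\|.$$

Since $1/p_j-1\le\nu(j-m)$, Lemma B.2 bounds the first term of (8) by
$$\nu\sum_{j>m}(j-m)\phi_j^2\le27\nu\min\{1,\|\nabla\bar F\|^2\}\le\tfrac12\big(\beta^2\|\nabla\bar F\|^2+\sigma^2\big).\qquad∎$$

**Proof of Lemma B.6.** We may assume that the algorithm makes exactly $Q$ calls. We treat its output as query $Q+1$, with $y=0$.

Run the algorithm against an *auxiliary oracle* that keeps a level $\lambda$, initially $0$. While $\lambda<N$, this oracle replaces $q_j$ by $0$ for all $j>\lambda$. It forms $\hat\phi$ from the resulting vector and returns $\operatorname{Lift}(\hat\phi)$. It then raises the level to the last index with $\hat\phi_j\ne0$, if that index is larger than $\lambda$. Once $\lambda=N$, it answers $0$. Let $\lambda_i$ be the level after $i$ calls.

*The level grows slowly.* In each call that uses an index $m$, we have $m\le\lambda$. So the level increases by at most $\sum_{j>m:\,\phi_j\ne0}\xi_j(j-m)$. By Lemma B.2, this sum has conditional expectation at most $(k+1)/\nu$. Other calls leave the level unchanged. Markov's inequality gives
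$$\Pr(\lambda_Q=N)\le\frac{Q(k+1)}{\nu N}\le\frac18 .$$

*Queries miss the unseen columns.* Fix the seed and all the uniform variables. We claim that the event $\{\lambda_i=\lambda\}$, and the first $i$ answers on that event, are determined by $u_1,\dots,u_\lambda$. This follows by induction on $i$. On that event, these columns determine the next query, the vector $\hat\phi$, and the next level. The answer $\operatorname{Lift}(\hat\phi)$ then involves only the columns up to the new level.

Given $u_1,\dots,u_\lambda$, each later column $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence $\mathbb E\langle u_j,a\rangle^2\le\|a\|^2/(d-N)$, conditionally, for any vector $a$ determined by the first $\lambda$ columns.

Call a query *bad* if $|q_j|>\zeta$ for some $j$ above the current level, where we ignore dual indices if $\|y\|>R'$. By Chebyshev's inequality and a union bound, some query of the auxiliary run is bad with probability at most
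$$\frac{(Q+1)N\max\{3R,R'\}^2}{(d-N)\zeta^2}.$$
This is at most $1/8$ for large $d$.

*Coupling.* Use the same seed, columns and uniform variables in the true run. Some call has $\xi_0=1$ with probability at most $Qp_0\le1/8$. Suppose that none of these three events occurs. By induction, the two runs then make the same queries, form the same $\hat\phi$, and receive the same answers. The common output is not bad, and $\lambda_Q<N$. So it has $|q_N|\le\zeta$. ∎

## C Upper Bounds (Theorems 2 and 4)

By independence and Assumptions 2 and 3, the estimate $G$ is unbiased and satisfies
$$\mathbb E\|G-\nabla F\|^2\le B(\|\nabla F\|^2+\epsilon^2),\qquad B=\frac{2\mathcal V}{n\tau}.\tag{9}$$
The analysis uses the oracles only through (9).

In the NC-SC case, we divide $F$, $\Delta$ and $\epsilon$ by $L$. So we may assume $L=1$ and $\mu=1/\kappa$. Write $M=\Phi_{1/2}$, and let $\hat z$ be the proximal point of a center $z$. Define
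$$\operatorname{gap}(z,y)=M(z)-\min_x\{F(x,y)+\|x-z\|^2\}\ge0 .$$

### C.1 Intermediate Lemmas

**Lemma C.1 (One Proximal Step).** *There is a universal $C_2\ge230$ with the following property. Suppose that*
$$0<\delta\le1/C_2,\qquad B\le\delta\alpha,\qquad 2^{-J}\le\delta\alpha,\qquad K\ge1+\tfrac2\alpha\ln(\kappa/\delta).$$
*Then $(x^+,y^+)=\mathbf{Prox}(z,y)$ satisfies*
$$\mathbb E\big[\operatorname{gap}(z,y^+)+\|x^+-\hat z\|^2\big]\le C_2\delta\Big(\frac{\operatorname{gap}(z,y)}\kappa+\|\nabla M(z)\|^2+\epsilon^2\Big).$$

**Lemma C.2 (Moving the Center).** *We have $\operatorname{gap}(0,0)\le7\kappa\Delta$. For all $z,z',y$,*
$$M(z')\le M(z)-\tfrac14\|\nabla M(z)\|^2+\|z'-\hat z\|^2,\qquad \operatorname{gap}(z',y)\le3\operatorname{gap}(z,y)+3\|z'-z\|^2 .$$

### C.2 Proof of Theorems 2 and 4

**Proof of Theorem 2.** Take $\delta=1/(192C_2)$ and the smallest positive integers $\tau,J,K$ allowed by Lemma C.1. Put
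$$\Lambda_t=M(z_t)+\frac{\operatorname{gap}(z_t,y_t)}{12\kappa},\qquad S_t=\|\nabla M(z_t)\|^2+\frac{\operatorname{gap}(z_t,y_t)}\kappa,$$
and let $E_t=\operatorname{gap}(z_t,y_{t+1})+\|z_{t+1}-\hat z_t\|^2$.

We have $\|z_{t+1}-z_t\|^2\le2\|z_{t+1}-\hat z_t\|^2+\frac12\|\nabla M(z_t)\|^2$. So Lemma C.2 gives
$$\Lambda_{t+1}\le M(z_t)-\tfrac18\|\nabla M(z_t)\|^2+\tfrac32E_t\le\Lambda_t-\tfrac1{12}S_t+\tfrac32E_t .$$
By Lemma C.1,
$$\mathbb E\Lambda_{t+1}\le\mathbb E\Lambda_t-\tfrac1{16}\mathbb ES_t+\tfrac1{128}\epsilon^2 .$$
Also $\Lambda_t\ge\inf\Phi$ and $\Lambda_0-\inf\Phi\le2\Delta$. Take $I=\lceil256\Delta/\epsilon^2\rceil$ and sum over $t$. The random index then satisfies $\mathbb ES_t\le\epsilon^2/4$, so $\mathbb E\|\nabla M(z_t)\|\le\epsilon/2$.

The number of rounds is $IK(J+1)=O(\sqrt\kappa\log^2(2\kappa)\,\Delta/\epsilon^2)$, and $\tau=O(1+\sqrt\kappa\,\mathcal V/n)$.

For the last assertion, run $\mathbf{Prox}(z_t,y_t)$ afresh, with $\delta/\kappa^2$ in place of $\delta$. This needs $\tau=O(1+\kappa^{5/2}\mathcal V/n)$. Lemma C.1 gives $\mathbb E\|x^+-\hat z_t\|\le\epsilon/(4\kappa)$. By Lemma A.2,
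$$\mathbb E\|\nabla\Phi(x^+)\|\le\mathbb E\|\nabla M(z_t)\|+2\kappa\,\mathbb E\|x^+-\hat z_t\|\le\epsilon.\qquad∎$$

**Proof of Theorem 4.** Here $L$ is general. Put $\mu=\epsilon^2/(8LD^2)$ and $F^\mu=F-\frac\mu2\|y\|^2$. This function is $2L$-smooth and $\mu$-strongly concave in $y$, so its condition number is $16L^2D^2/\epsilon^2$. Its value function satisfies $0\le\Phi-\Phi^\mu\le\mu D^2/2$. Hence Assumption 4 holds for $F^\mu$ with $2\Delta$.

The maximizer of $F^\mu(x,\cdot)$ has norm no larger than any maximizer of $F(x,\cdot)$. So its norm is at most $D$. Strong concavity then gives $\mu\|y\|\le\|\nabla_yF^\mu(x,y)\|+\mu D$. Since $\mu D\le\epsilon/8$,
$$\|\nabla F\|\le2\|\nabla F^\mu\|+\epsilon/8 .$$
So the estimate $G-(0,\mu y)$ satisfies (9) for $F^\mu$, with accuracy $\epsilon/3$ and constant $18B$. The proof of Theorem 2 now yields, at the stated cost, a point $z$ with $\mathbb E\|g\|\le\epsilon/3$, where $g=\nabla\Phi^\mu_{1/4L}(z)$.

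Let $\hat z$ and $\hat z^\mu$ minimize $\Phi+L\|\cdot-z\|^2$ and $\Phi^\mu+L\|\cdot-z\|^2$, respectively. Both functions are $L$-strongly convex. The second has the subgradient $g/2$ at $z-g/(4L)$. Hence $\|z-\hat z^\mu\|\le3\|g\|/(4L)$.

Adding the two strong convexity inequalities gives $L\|\hat z-\hat z^\mu\|^2\le\mu D^2/2$, that is, $\|\hat z-\hat z^\mu\|\le\epsilon/(4L)$. Therefore
$$\mathbb E\|\nabla\Phi_{1/2L}(z)\|\le\tfrac32\mathbb E\|g\|+\tfrac\epsilon2\le\epsilon.\qquad∎$$

### C.3 Proofs of the Intermediate Lemmas

Fix $z$, and let $h(x,y)=F(x,y)+\|x-z\|^2$. This function is $1$-strongly convex and $3$-smooth in $x$. Its minimizer $x(y)$ is $1$-Lipschitz in $y$. The function $\psi(y)=h(x(y),y)$ is $\mu$-strongly concave. If $\hat y$ maximizes $\psi$, then $(\hat z,\hat y)$ is the saddle point of $h$, and $\psi(\hat y)=M(z)$.

For any $x,w$, put $g=\nabla_yF(x,w)$ and $e=\|x-x(w)\|^2$. Then, for all $y'$,
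$$-2\|y'-w\|^2-2e\ \le\ \psi(y')-h(x,w)-\langle g,y'-w\rangle\ \le\ -\tfrac\mu2\|y'-w\|^2.\tag{10}$$
The upper bound follows from $\psi(y')\le h(x,y')$. For the lower bound, smoothness gives
$$\psi(y')\ge h(x(y'),w)+\langle\nabla_yF(x(y'),w),y'-w\rangle-\tfrac12\|y'-w\|^2 .$$
Now use $h(x(y'),w)\ge\psi(w)\ge h(x,w)-\frac32e$ and $\|\nabla_yF(x(y'),w)-g\|\le\sqrt e+\|y'-w\|$.

We also have
$$\|\nabla_yF(x(y),y)\|^2\le8\operatorname{gap}(z,y),\qquad\|x(y)-\hat z\|^2\le2\operatorname{gap}(z,y).\tag{11}$$
The first inequality is (10) with $(x,w)=(x(y),y)$ and $y'=y+g/4$. The second follows from $\psi(y)+\frac12\|\hat z-x(y)\|^2\le h(\hat z,y)\le M(z)$.

**Proof of Lemma C.1.** Consider one pass through steps 1–4, starting from $(y,v)$. Put
$$\mathcal E=\operatorname{gap}(z,y)+\tfrac\mu2\|v-\hat y\|^2,\qquad\Gamma=\mathcal E+\|\nabla M(z)\|^2+\epsilon^2 .$$

*Size of the noise.* Strong concavity gives $\|v-y\|^2\le4\mathcal E/\mu$. Hence $\|w-y\|\le\alpha\|v-y\|\le\sqrt{\mathcal E}$. Using (11) and $\nabla_xF(x(y),y)=2(z-x(y))$, we obtain, for every $x$,
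$$\|x(w)-\hat z\|\le3\sqrt{\mathcal E},\qquad\|\nabla F(x,w)\|\le\|x-x(w)\|+\|\nabla M(z)\|+8\sqrt{\mathcal E}.$$
By (9), the variance at $(x,w)$ is at most $B(2e+130\Gamma)$.

*Step 2.* An exact step contracts the distance to $x(w)$ by the factor $2/3$. So one stochastic step replaces $e$ by a quantity with conditional expectation at most
$$\tfrac49e+\tfrac B9(2e+130\Gamma)\le\tfrac12e+15B\Gamma .$$
Initially $e\le10\Gamma$. After $J$ steps, $\mathbb Ee\le40\delta\alpha\Gamma$. The conditional variance $V$ of $\hat g$ then satisfies $\mathbb EV\le140\delta\alpha\Gamma$.

*Step 4.* Condition on $x$, and let $(y',v')$ be the new pair. The lower bound in (10) gives
$$\mathbb E\psi(y')\ge h(x,w)+\tfrac18\|g\|^2-\tfrac18V-2e .$$
Since $\alpha^2/\mu=1/4$, convexity of the squared norm gives
$$\tfrac\mu2\mathbb E\|v'-\hat y\|^2\le\tfrac{(1-\alpha)\mu}2\|v-\hat y\|^2+\tfrac{\alpha\mu}2\|w-\hat y\|^2+\alpha\langle g,(1-\alpha)v+\alpha w-\hat y\rangle+\tfrac18(\|g\|^2+V).$$
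The upper bound in (10), applied at $y$ and at $\hat y$, gives
$$(1-\alpha)\psi(y)+\alpha\psi(\hat y)\le h(x,w)+\langle g,(1-\alpha)y+\alpha\hat y-w\rangle-\tfrac{\alpha\mu}2\|w-\hat y\|^2 .$$
Combine these three inequalities. The inner products cancel because $y+\alpha v=(1+\alpha)w$. Averaging over $x$, the new potential satisfies
$$\mathbb E\mathcal E'\le(1-\alpha)\mathcal E+\tfrac14\mathbb EV+2\mathbb Ee\le(1-\tfrac\alpha2)\mathcal E+115\delta\alpha\big(\|\nabla M(z)\|^2+\epsilon^2\big),$$
where we used $\delta\le1/230$.

The initial potential is at most twice the input gap. So, after $j\ge K-1$ passes,
$$\mathbb E\mathcal E_j\le\tfrac{2\delta}\kappa\operatorname{gap}(z,y)+230\delta\big(\|\nabla M(z)\|^2+\epsilon^2\big),$$
where $y$ now denotes the input of **Prox**. Finally, $\operatorname{gap}(z,y^+)\le\mathcal E_K$ and $\|x^+-\hat z\|^2\le2e+18\mathcal E_{K-1}$, with $e$ taken from the last pass. Together with the bound on $\mathbb Ee$, this proves the lemma. ∎

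**Proof of Lemma C.2.** Let $u=z'-z$. Using $\hat z$ as a candidate in the definition of $M(z')$ gives
$$M(z')\le M(z)-\|z-\hat z\|^2+\|z'-\hat z\|^2=M(z)+2\langle z-\hat z,u\rangle+\|u\|^2 .$$
This proves the bound on $M(z')$. By strong convexity of $h(\cdot,y)$, every $x$ satisfies
$$F(x,y)+\|x-z'\|^2\ge\psi(y)+\tfrac12\|x-x(y)\|^2+2\langle z-x,u\rangle+\|u\|^2\ge\psi(y)+2\langle z-x(y),u\rangle-\|u\|^2 .$$
Subtracting and using (11), we get
$$\operatorname{gap}(z',y)\le\operatorname{gap}(z,y)+2\langle x(y)-\hat z,u\rangle+2\|u\|^2\le3\operatorname{gap}(z,y)+3\|u\|^2 .$$

For the initial gap, strong convexity gives $\operatorname{gap}(0,0)\le\Phi(0)-F(0,0)+\frac12\|\nabla_xF(0,0)\|^2$. Assumption 4, Lemma A.2(b) and strong concavity give $\|\nabla\Phi(0)\|^2\le4\kappa\Delta$ and $\|y^*(0)\|^2\le2\kappa\Delta$. Hence $\|\nabla_xF(0,0)\|^2\le12\kappa\Delta$, and $\operatorname{gap}(0,0)\le7\kappa\Delta$. ∎
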